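# The Worst-Case Cost of Pruning a Reward Class by Causal Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal bounds from confounded offline data can shrink the reward class $\mathcal F$ of a contextual bandit to the subclass $\mathcal F^*$ that respects them. Gong, You and Zhang obtain regret that scales with $\log|\mathcal F^*|$ in place of $\log|\mathcal F|$, and suggest clipping a least-squares fit to avoid scanning $\mathcal F$. We prove that, in the worst case, least-squares fits cannot replace the scan. Take $K+1$ actions, a class size $N$ at least a fixed power of $K$, and a horizon $T\ge 40K\ln N$. There are instances in which the exact bounds leave one function, so that a scan gives zero regret, yet $N^{1-\varepsilon}$ oracle calls leave regret $\Omega(\sqrt{KT\log N})$. This is the rate without offline data. The same holds for log loss and for every power loss with exponent $1<p<\infty$.

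When every excluded function violates the bounds by a small margin $\gamma$, we determine the minimax regret with least-squares fits up to constants. Here we also require $T\le N$, and a cap on $|\mathcal F^*|$ that is either one or at least a fixed power of $K$. The optimal learner never reads the bounds. Under the same margin condition, an absolute-loss oracle does prune efficiently. Finally, under the randomized exponential time hypothesis, we prove a corresponding running-time barrier for linear rewards with a parameter of known norm and polynomial horizons $T\ge d^2$.

## 1 Introduction

A bandit learner often starts with records left by an earlier agent. If that agent acted on information that was never recorded, the records do not identify the mean rewards, but they still confine each one to an interval. Gong, You and Zhang (GYZ below) bring these *causal bounds* to contextual bandits with function approximation. They keep the functions $\mathcal F^*\subseteq\mathcal F$ that stay inside the intervals, and the actions $\mathcal A^*(w)$ that are optimal in context $w$ for some surviving function. Up to confidence terms, their Theorem 4.5 improves the usual rate $\sqrt{|\mathcal A|T\log|\mathcal F|}$ to

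$$\sqrt{\mathbb E|\mathcal A^*(W)|\;T\log|\mathcal F^*|}.\tag{1}$$

The gain matters most when $\mathcal F$ is too large to list. Such a class is normally handled through a regression routine, and $O(\log T)$ least-squares fits suffice for the usual rate (Simchi-Levi and Xu 2022). GYZ observe that forming $\mathcal F^*$ directly takes time proportional to $|\mathcal F|$. In their Section 4.3.2 they propose clipping a fitted function to the intervals instead, without a regret analysis.

We ask whether (1) can be attained with few fits, by clipping or by any other method. For general classes it cannot, even if the exact bounds are supplied free of charge. This does not contradict the theorem of GYZ, whose algorithm forms $\mathcal F^*$. It shows that the cost of that step cannot be substantially reduced by least squares.

**Our contributions.** Let there be $K+1\ge3$ actions, and let $|\mathcal F|\le N$ and $|\mathcal F^*|\le M$. Fix $\varepsilon\in(0,1)$. Theorem 3.1 assumes $N\ge K^C$ for a constant $C$, and $T\ge40K\ln N$. It shows that $N^{1-\varepsilon}$ calls leave worst-case regret $\Omega(\sqrt{KT\ln N})$ even when $M=1$. The learner may choose the data, labels and weights of every fit adaptively. The worst case includes the oracle's choice among tied minimizers. Since $N$ look-ups give zero regret, the exponent of $N$ is optimal.

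Suppose next that every excluded function violates the bounds by at least $\gamma$ in root mean square. If also $T\le N$, $\gamma$ is below a constant, and $M=1$ or $M\ge K^C$, Theorem 4.1 gives the minimax regret

$$\Theta\Big(\sqrt{KT\ln M}+\min\Big\{\sqrt{KT\ln N},\ \frac{\ln N}{\gamma^2}\Big\}\Big)$$

for every budget from $\log_2T$ to $N^{1-\varepsilon}$ least-squares calls. The second term is the cost of rejecting the excluded functions through online experiments. Thus the best such learner pays to rediscover what the offline data already imply.

The choice of loss is decisive. The lower bound holds for $|v-y|^p$ with any $1<p<\infty$. At $p=1$, under the margin condition, one call suffices when $M=1$. For finite-precision classes and a known bound on $\mathbb E|\mathcal A^*(W)|$, absolute-loss calls also attain the rate (1), with that bound in place of the expectation (Theorem 4.2).

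The difficulty also arises for explicit classes. Under the randomized exponential time hypothesis, there are three-action linear instances of dimension $d$ in which the bounds determine the parameter, but subexponential-time learners cannot achieve regret $o(\sqrt{dT})$ for polynomial $T\ge d^2$ (Theorem 5.1).

**Related works.** The intervals in our examples are those of Manski (1990). Zhang and Bareinboim (2017, 2021) use causal bounds in bandits, and GYZ use them to prune a regression class. A later version of GYZ computes pruned action sets for linear classes by convex programming. The parameter set in our Section 5 is not convex.

Reductions from contextual bandits to regression include Foster et al. (2018), Foster and Rakhlin (2020), Simchi-Levi and Xu (2022), and Qin and Zhang (2026). Our upper bounds use the inverse gap weighting of Abe and Long (1999) and adapt the analysis of Simchi-Levi and Xu.

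The closest lower bounds concern other settings. Hazan and Koren (2016) show that optimization oracles do not make adversarial online learning efficient, and we share their idea of hiding one object from an oracle. Rajaraman et al. (2023) treat learners that see oracle estimates in place of rewards. Golowich et al. (2024) and Rohatgi and Foster (2025) separate oracles in multi-step reinforcement learning. Our problem is a realizable bandit with i.i.d. contexts, where least squares is minimax optimal until the causal bounds are added. We know of no earlier oracle lower bound for using such side information.

For the statistical part, Agarwal et al. (2012) prove a lower bound of order $\sqrt{KT\log N/\log K}$. Ito (2024) and Chase et al. (2025) obtain $\sqrt{KT\log(N/K)}$ for expert advice, against restricted learners and with an adaptive adversary, respectively. We need i.i.d. contexts and unrestricted learners, so we give a direct argument. It uses the standard change-of-measure method (see Garivier et al. 2019).

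**Organization.** Section 2 sets up the problem. Section 3 presents the lower bound, and Section 4 the upper bounds. Section 5 treats linear rewards, and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. The action set is $\mathcal A=\{0,1,\dots,K\}$ with $K\ge2$. Context sets are finite, and every context has positive probability.

### 2.1 Causal bounds and pruning

We use the causal diagram of GYZ. An observed context $W$ and a hidden context $U$ influence the source agent's action $A$, and all three influence the reward $Y\in[0,1]$. The offline information consists of the laws $P(a,y,w)$ and $P(u)$. The tight bounds $l(a,w)$ and $h(a,w)$ are the infimum and supremum of $\mathbb E[Y\mid \mathrm{do}(a),w]$ over models with these laws.

In round $t$, the learner sees an independent context $w_t$, chooses $a_t$, and receives a reward with mean $f^*(a_t,w_t)$, where $f^*(a,w)=\mathbb E[Y\mid\mathrm{do}(a),w]$. Its regret is

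$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_a f^*(a,w_t)-f^*(a_t,w_t)\Big).$$

We assume that $f^*$ belongs to a class $\mathcal F$ of $[0,1]$-valued functions. Define

$$\mathcal F^*=\{f\in\mathcal F: l\le f\le h\text{ everywhere}\},\qquad \mathcal A^*(w)=\bigcup_{f\in\mathcal F^*}\operatorname*{argmax}_a f(a,w).$$

**Definition 2.1 (Margin).** An instance has margin $\gamma$ if every $f\in\mathcal F\setminus\mathcal F^*$ satisfies

$$\mathbb E\Big[\operatorname{dist}\big(f(A,W),[l(A,W),h(A,W)]\big)^2\Big]\ge\gamma^2,$$

where $(A,W)$ has its offline law.

### 2.2 Access to the reward class

The learner knows the offline laws, the exact bounds, $|\mathcal F|$ and the parameters $K,T,N,M,\gamma$. Its computation is unrestricted, but it reaches $\mathcal F$ only through two kinds of *calls*.

- A **look-up** returns a requested entry of a fixed list of the members of $\mathcal F$.
- A **fit** takes any finite collection of tuples $(a_j,w_j,y_j,\lambda_j)$ and returns a minimizer over $\mathcal F$ of $\sum_j\lambda_j\,\ell(f(a_j,w_j),y_j)$.

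Each call returns the whole function. Ties are broken by a fixed, undisclosed priority order that is part of the instance. A learner with budget $q$ makes at most $q$ calls on every history.

**Definition 2.2 (Curved oracles).** A fitting oracle is *curved* in either of two cases:

1. $\partial_v\ell(v,y)=\omega(v)(v-y)$ with $\omega$ positive and continuous on $(0,1)$. The weights may be any real numbers.
2. $\ell(v,y)=|v-y|^p$ with $1<p<\infty$. The labels are real and the weights are nonnegative.

The first case consists of the smooth Bregman losses used to estimate a mean (Savage 1971). It includes squared loss and log loss.

### 2.3 A motivating example and challenges

All our lower bounds use the following offline information.

**Example.** The variables $A,Y,W$ are independent in the records, and $Y$ is a fair coin. Action $0$ has probability $\beta_0=1/2$, and each other action has probability $\beta_a=1/(2K)$. The hidden variable $U$ has the same marginal law as $A$.

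**Lemma 2.1.** *In this example the tight bounds are $[\beta_a/2,\,1-\beta_a/2]$. Every function within them is the reward function of a compatible model with Bernoulli rewards.*

So $\mathcal F^*$ is exactly the set of members of $\mathcal F$ compatible with the offline information. The only constraint that will matter is $f(0,w)\ge1/4$.

**Challenge 1: A fit searches the whole class.** The learner can concentrate its weights on a few contexts, place labels inside the intervals, or reweight the points where earlier answers failed. The feasible function must stay hidden from all these strategies.

**Challenge 2: Online rewards help the search.** Enough observations make least squares return $f^*$. We must show that collecting them already costs the claimed regret.

## 3 A Lower Bound for Regression Oracles

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$ and a curved oracle. There are constants $C,c>0$, depending only on these, with the following property. Let $K\ge2$, $N\ge K^C$, $T\ge40K\ln N$ and $0<\gamma\le c$. For every randomized learner with budget $N^{1-\varepsilon}$, there is an instance with $|\mathcal F|\le N$, $|\mathcal F^*|=1$ and margin $\gamma$ on which, with probability at least $1/2$,*

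$$\mathrm{Reg}(T)\ge c\min\Big\{\sqrt{KT\ln N},\ \frac{\ln N}{\gamma^2}\Big\}.$$

The first term is the smaller one when $\gamma^4\le \ln N/(KT)$. The instances also have $|\mathcal A^*(w)|=1$ for all $w$, so both improvements in (1) are lost. Clipping requires no additional access to $\mathcal F$, and the theorem therefore covers it.

### 3.1 The hard instances

The construction uses integers $k,D,r,n$ and small numbers $\alpha,\Delta>0$, with $k\alpha\le1/8$ and $\Delta\le1/8$. The integers $k$ and $D$ depend only on $\varepsilon$ and the loss. Put $d=rD$ and $S=\{0,\dots,k-1\}$.

A context is a uniform pair $w=(z,b)\in[d]\times[K]^n$. For an *index* $i\in[n]$ and a *tag* $x\in(S\cup\{-1\})^d$, let

$$f_{i,x}(0,w)=\tfrac14+\alpha x_z,\qquad f_{i,x}(a,w)=\tfrac12+\Delta\,\mathbf 1\{a=b_i\}\quad(a\in[K]).\tag{2}$$

The index determines the optimal action. The tag determines feasibility: $f_{i,x}$ respects the bounds exactly when $x\in S^d$.

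Let $X_0$ be the set of tags with exactly $r$ entries equal to $-1$. The *decoys* are the members of

$$\mathcal F_0=\{f_{i,x}:i\in[n],\ x\in X_0\}.$$

Each decoy violates the bounds on the constant fraction $1/D$ of contexts. We obtain $\mathcal F$ by replacing a random entry of $\mathcal F_0$ with $f^*=f_{i,x}$, for uniform $i\in[n]$ and $x\in S^d$.

### 3.2 What a call can reveal

On the functions (2), the objective of a fit has the form

$$\Phi(i)+\Psi(x),\qquad \Psi(x)=\sum_{z=1}^d\psi_z(x_z).\tag{3}$$

Each $\psi_z$ is a sum of the form $\psi(s)=\sum_j\lambda_j\ell(\frac14+\alpha s,y_j)$. To enforce the bounds, one would like $\psi$ to be flat on $S$ and large at $-1$. Curved losses do not allow this.

**Lemma 3.1.** *For a curved oracle and $k\ge3$, there is a constant $C_0\ge1$, depending only on the loss and $k$, such that the following holds for every such $\psi$. If three distinct points of $S$ have values at most $\min_S\psi+g$, then $\max\psi-\min\psi\le C_0g$ on $S\cup\{-1\}$.*

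Say that a fit *exposes* $x\in S^d$ if $\Psi(x)<\min_{X_0}\Psi$. A function with an unexposed tag is no better than some decoy with the same index.

**Lemma 3.2.** *If $D\ge(C_0+1)\log_2k$, then every fit exposes at most $8^d$ of the $k^d$ feasible tags.*

For large $k$, the number of fits needed to expose a random tag is therefore nearly the number of tags. The next lemma addresses the second challenge. Call round $t$ a *hit* for $i$ if $a_t=b_{t,i}$, where $w_t=(z_t,b_t)$.

**Lemma 3.3.** *Let $n\ge2$ and $T\ge40K\ln n$. With probability at least $1-1/n$ over the contexts, every action sequence has fewer than $40K^2$ indices with at least $3T/(2K)$ hits.*

To prove the theorem, we stop the learner once it has that many hits for the true index, or has played action $0$ too often. Until then, its rewards carry too little information to make either an exposure or that many hits likely.

## 4 Upper Bounds and the Minimax Rate

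### 4.1 Least-squares oracles

We use inverse gap weighting with an optional warm-up.

**Algorithm 1.** *Input:* a class $\mathcal G\ni f^*$, sets $\mathcal A(w)$ that each contain an optimal action, a number $\bar A\ge\mathbb E|\mathcal A(W)|$, a number $B\ge1$, and a warm-up length $n_0$.

1. For $n_0$ rounds, draw $a_t$ from the offline law $P(a\mid w_t)$. Set $\hat f_0=0$.
2. Run epochs $j=0,1,\dots$ of length $2^j$. In epoch $j$, put $\rho_j=\sqrt{\bar A2^j/B}$ and
$$\hat g_j(a,w)=\max_{a'\in\mathcal A(w)}\hat f_j(a',w)-\hat f_j(a,w).$$
Fix a greedy action in $\mathcal A(w)$. Play each other $a\in\mathcal A(w)$ with probability
$$\nu_j(a\mid w)=\frac1{|\mathcal A(w)|+\rho_j\hat g_j(a,w)},$$
and play the greedy action with the remaining probability.
3. After epoch $j$, let $\hat f_{j+1}$ be a least-squares fit over $\mathcal G$ to the data of the warm-up and of epoch $j$.

Let $\|\cdot\|$ be the $L^2$ norm under the offline law of $(A,W)$.

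**Lemma 4.1.** *Put $\Gamma=\sum_{f\in\mathcal G}\exp(-n_0\|f-f^*\|^2/3)$. If $B\ge3\ln\Gamma$, then Algorithm 1 makes at most $\log_2T$ fits and*

$$\mathbb E\,\mathrm{Reg}(T)\le n_0+90\sqrt{\bar ABT}.$$

*A fit to the warm-up data alone differs from $f^*$ with probability at most $\Gamma-1$.*

Let $\mathcal R_q$ be the minimax expected regret with $q$ look-ups and least-squares fits, over instances with $|\mathcal F|\le N$, $|\mathcal F^*|\le M$ and margin $\gamma$.

**Theorem 4.1.** *For $\varepsilon\in(0,1)$ there are $C,c>0$ such that the following holds. Let $K\ge2$, $N\ge K^C$, $40K\ln N\le T\le N$ and $0<\gamma\le c$. Let $M=1$ or $K^C\le M\le N$. Then, up to factors depending only on $\varepsilon$,*

$$\mathcal R_q\asymp\begin{cases}\sqrt{KT\ln M}+\min\Big\{\sqrt{KT\ln N},\ \dfrac{\ln N}{\gamma^2}\Big\},&\log_2T\le q\le N^{1-\varepsilon},\\[6pt] \sqrt{KT\ln M},&q\ge N.\end{cases}$$

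*The first rate is attained by a learner that never uses $l$, $h$, $P(u)$ or the offline rewards.*

### 4.2 Absolute-loss oracles

Absolute loss escapes Lemma 3.1 because of the elementary identity

$$|v-l|+|v-h|=(h-l)+2\operatorname{dist}(v,[l,h]).\tag{4}$$

Two data points thus create a penalty that is constant on the interval and larger outside it.

**Theorem 4.2.** *Consider any instance with $|\mathcal F|\le N$, $|\mathcal F^*|\le M$ and margin $\gamma$, and an absolute-loss oracle with nonnegative weights. Draw $n_1=\lceil2\ln(NT)/\gamma^2\rceil$ pairs $(A,W)$ from the offline law. With probability at least $1-1/T$, every absolute-loss fit over $\mathcal F^*$ can be performed by one fit over $\mathcal F$ with $2n_1$ extra data points. Consequently:*

1. *If $M=1$, one call gives $\mathbb E\,\mathrm{Reg}(T)\le1$.*
2. *Suppose that $M\ge2$, that all function values are multiples of $1/R$, and that the learner knows $R$ and some $\bar A\ge\mathbb E|\mathcal A^*(W)|$. Then $O(KRT)$ calls give $\mathbb E\,\mathrm{Reg}(T)\le160\sqrt{\bar AT\ln M}+1$.*

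On the instances of Theorem 3.1, one absolute-loss fit therefore achieves what $N^{1-\varepsilon}$ least-squares fits cannot.

### 4.3 Summary of results

| Access to $\mathcal F$ | Calls | Worst-case expected regret |
|---|---|---|
| Look-ups | $N$ | $\Theta(\sqrt{KT\ln M})$ |
| Least squares and look-ups | $\log_2T$ to $N^{1-\varepsilon}$ | $\Theta\big(\sqrt{KT\ln M}+\min\{\sqrt{KT\ln N},\gamma^{-2}\ln N\}\big)$ |
| Absolute loss, $M=1$ | $1$ | at most $1$ |
| Absolute loss, $M\ge2$ | $O(KRT)$ | $O(\sqrt{\bar AT\ln M})$ |

The first two rows use the assumptions of Theorem 4.1, and the last two use those of Theorem 4.2.

## 5 Application to Linear Rewards

We now give the learner a full description of the class and restrict its running time instead. Consider three actions and

$$\mathcal F=\big\{f_\theta(a,w)=\mu_0(a,w)+\langle\theta,\phi(a,w)\rangle:\ \theta\in\mathbb R^d,\ \|\theta\|_2^2=d\big\}.\tag{5}$$

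The offsets $\mu_0$, features $\phi$, offline laws and exact bounds are given as rational tables of size polynomial in $d$. After rescaling, this is a linear bandit with a unit-norm parameter. Weighted least squares over (5) is tractable: it reduces to an eigendecomposition and a one-dimensional root search (Gander et al. 1989).

**Assumption 5.1 (Randomized exponential time hypothesis).** For some $\sigma>0$, no bounded-error randomized algorithm decides 3-SAT on $d$ variables in time $O(2^{\sigma d})$.

**Theorem 5.1.** *Under Assumption 5.1 there is $c>0$ such that the following holds for every integer polynomial $T=T(d)\ge d^2$. No randomized learner with total running time $O(2^{cd})$ achieves*

$$\mathbb E\,\mathrm{Reg}(T)\le c\sqrt{dT}$$

*for all sufficiently large $d$ and all instances (5) with $|\mathcal F^*|=1$.*

With unlimited time, the regret on these instances is zero. With no offline data, the polynomial-time algorithm of Chu et al. (2011) has regret $O(\sqrt{dT\ln^3T})$ on the instances we construct. So an efficient learner gains at most logarithmic factors in the worst case, although the bounds determine the parameter.

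The reduction inscribes a cube in the sphere, a device familiar from the hardness of norm maximization (Bodlaender et al. 1990). The further difficulty is that it cannot generate rewards without knowing the satisfying assignment. We feed the learner pure noise, and show that this raises the number of trials needed by only a small exponential factor.

## 6 Conclusions

Exact causal bounds can identify a reward function without helping a regression-based learner find it. For general classes, least squares needs $N^{1-o(1)}$ calls to realize the gain from pruning. With fewer calls, in the range of Theorem 4.1, ignoring the bounds is minimax optimal up to constants. Under a margin condition, absolute loss removes the obstacle.

Our lower bounds are worst-case statements, and the hard classes are not convex. They do not exclude gains from clipping on particular classes. We have not determined the regret for budgets of the form $N^{1-o(1)}$ below $N$, or for $1<M<K^C$. It also remains open whether least squares can replace $K$ by $\mathbb E|\mathcal A^*(W)|$ in the first term of Theorem 4.1.

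## A Proofs

We use two standard inequalities. For Bernoulli laws with means $u$ and $v$,

$$\mathrm{kl}(u,v)\le\frac{(u-v)^2}{v(1-v)}.\tag{6}$$

For probability measures $\mathbb P,\mathbb Q$ and an event $E$, data processing gives

$$\mathbb P(E)\ln\frac1{\mathbb Q(E)}\le \mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\ln2.\tag{7}$$

### A.1 Proof of Lemma 2.1

Let $Y_a$ be the reward under $\mathrm{do}(a)$. In every compatible model, $Y_a=Y$ on $\{A=a\}$. Hence

$$\mathbb E[Y_a\mid w]=\beta_a/2+(1-\beta_a)\,\mathbb E[Y_a\mid A\ne a,w]\in[\beta_a/2,\,1-\beta_a/2].$$

Conversely, let $f$ lie within these intervals. Take $U$ independent of $W$, and set $A=U$. Given $(a,w,u)$, let the reward be Bernoulli with mean $1/2$ if $u=a$, and with mean $(f(a,w)-\beta_a/2)/(1-\beta_a)$ otherwise. This model has the required offline laws and has reward function $f$. ∎

### A.2 Proof of Lemma 3.1

*First case.* Let $\kappa$ be the ratio of the maximum of $\omega$ to its minimum on $[1/8,3/8]$. Since $k\alpha\le1/8$, on $[-1,k-1]$ we can write $\psi'=\tilde\omega\Lambda$, where $1\le\tilde\omega\le\kappa$ and $\Lambda$ is affine.

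Let $s_1<s_2<s_3$ be the three points. On at least one of $[s_1,s_2]$ and $[s_2,s_3]$, the function $\Lambda$ does not change sign. Call that interval $I$. Its length is at least one, so

$$g\ge\Big|\int_I\psi'\Big|\ge\int_I|\Lambda|\ge\tfrac12\max_I|\Lambda|.$$

Thus $|\Lambda|\le2g$ on $I$, and the slope of $\Lambda$ is at most $2g$ in absolute value. It follows that $|\Lambda|\le2kg$ on $[-1,k-1]$. Integrating proves the claim with $C_0=2\kappa k^2$.

*Second case.* Put $Q_p(u)=|u+1|^p-2|u|^p+|u-1|^p$. This function is continuous and positive, and $Q_p(u)/|u|^{p-2}\to p(p-1)$ as $|u|\to\infty$. Therefore

$$\kappa=\sup_{|u-u'|\le k}Q_p(u)/Q_p(u')<\infty.$$

With $y_j'=(y_j-\frac14)/\alpha$, the second difference of $\psi$ at $s$ is $\alpha^p\sum_j\lambda_jQ_p(s-y_j')$. So the second differences on the grid are nonnegative and within a factor $\kappa$ of one another.

By convexity, the three points can be taken consecutive. Between them the first differences are at most $g$ in absolute value, and the second difference is at most $2g$. All second differences are then at most $2\kappa g$, and all first differences are at most $(1+2\kappa k)g$ in absolute value. Take $C_0=k(1+2\kappa k)$. ∎

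### A.3 Proof of Lemma 3.2

Let $\sigma_z=\max\psi_z-\min\psi_z$ on $S\cup\{-1\}$, and let $\mu_z=\min_S\psi_z$. Choose a set $I$ of $r$ coordinates with the smallest $\sigma_z$, and put $\sigma_*=\max_{z\in I}\sigma_z$.

Consider the tag that equals $-1$ on $I$ and minimizes $\psi_z$ over $S$ elsewhere. It belongs to $X_0$, and its value is at most $\sum_z\mu_z+r\sigma_*$. Every exposed $x$ therefore satisfies

$$\sum_z\big(\psi_z(x_z)-\mu_z\big)<r\sigma_*.\tag{8}$$

The summands are nonnegative, so nothing is exposed if $\sigma_*=0$.

Suppose that $\sigma_*>0$. For each $z$, mark two points of $S$ with the smallest values of $\psi_z$. If $z\notin I$ and $x_z$ is unmarked, Lemma 3.1 gives

$$\psi_z(x_z)-\mu_z\ge\sigma_z/C_0\ge\sigma_*/C_0.$$

By (8), an exposed tag has fewer than $C_0r$ unmarked entries outside $I$, and hence at most $(C_0+1)r$ in total.

There are at most $2^d$ choices for their positions and at most $k^{(C_0+1)r}\le2^d$ choices for their values. The marked entries allow at most $2^d$ further choices. The product is $8^d$. ∎

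### A.4 Proof of Lemma 3.3

Replacing action $0$ by action $1$ can only add hits, so consider sequences in $[K]^T$. Put $L=40K^2$. For a fixed sequence and a fixed set of $L$ indices, the total number of hits is binomial with mean $\mu=LT/K=40KT$. By Chernoff's bound, it is at least $3\mu/2$ with probability at most $e^{-\mu/10}=e^{-4KT}$.

There are $K^T\le e^{KT}$ sequences and at most $n^L\le e^{KT}$ sets. The total failure probability is at most $e^{-2KT}\le1/n$. ∎

### A.5 Proof of Theorem 3.1

**Step 1: Parameters.** Set $k=\lceil16^{4/\varepsilon}\rceil$ and $D=\lceil(C_0+1)\log_2k\rceil$. Choose $C\ge15$ so large that $N\ge K^C$ implies

$$N^{\varepsilon/4}\ge(2k)^D,\qquad N^{\varepsilon/8}\ge80K^2.$$

Let $n=\lfloor N^{\varepsilon/4}\rfloor$. Let $r\ge1$ be the largest integer with $(2k)^{rD}\le N^{1-\varepsilon/4}$, and put $d=rD$. Then $|\mathcal F_0|\le n(2k)^d\le N$ and $(2k)^d\ge N^{1-\varepsilon/2}$. Since $k^r\le2^d$ and $k/8\ge(2k)^{1-\varepsilon/4}$,

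$$|\mathcal F_0|\ge k^{d-r}\ge(k/8)^d\ge N^{1-3\varepsilon/4}.\tag{9}$$

Put $H=(\varepsilon/16)\ln N$, so that $H\ge4\ln2$. Choose powers of $1/2$ satisfying

$$\gamma\sqrt{2D}\le\alpha<2\gamma\sqrt{2D},\qquad \tfrac1{16}\sqrt{HK/T}<\Delta\le\tfrac18\sqrt{HK/T}.$$

Then $\Delta\le1/8$. We take $c\le1/(16k\sqrt{2D})$, which ensures $k\alpha\le1/8$. Finally, set

$$m_0=\Big\lfloor\frac H{48k^2\alpha^2}\Big\rfloor\ge\frac H{96k^2\alpha^2},\qquad m_1=\Big\lceil\frac{3T}{2K}\Big\rceil\le\frac{2T}K.$$

Fix a list of $\mathcal F_0$. Draw $\xi=(i,x,J)$ uniformly from $[n]\times S^d\times[|\mathcal F_0|]$. In instance $\xi$, entry $J$ is replaced by $f^*=f_{i,x}$. Ties favor the decoys in list order, with $f^*$ last.

By Lemma 2.1, this instance is realized by a compatible model and has $\mathcal F^*=\{f^*\}$. Each decoy has mean squared violation $\alpha^2/(2D)\ge\gamma^2$. The learner's input is the same for every $\xi$.

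**Step 2: Two auxiliary experiments.** In both experiments, calls are answered from the unmodified list $\mathcal F_0$.

- Under $\mathbb P$, the rewards are Bernoulli with means $f_{i,x}$.
- Under $\mathbb Q$, they are Bernoulli with mean $1/4$ for action $0$ and $1/2$ for the other actions.

A call is *revealing* if its answer is entry $J$, or if it is a fit that exposes $x$.

A call that is not revealing has the same answer in the true instance. This is clear for a look-up. For a fit, the auxiliary answer still belongs to $\mathcal F$. By (3), some decoy with index $i$ has objective at most that of $f_{i,x}$, so the auxiliary answer does too. The priority order then selects that answer. Hence the true experiment and $\mathbb P$ can be coupled to agree until the first revealing call.

Let $\tau$ be the first round at whose end the learner has played action $0$ exactly $m_0$ times or has $m_1$ hits for $i$. Put $\tau=T$ if neither happens. Let $E$ be the event that, by the end of round $\tau$, there has been a revealing call or there have been $m_1$ hits.

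**Step 3: $E$ is rare under $\mathbb Q$.** Under $\mathbb Q$, the full history is independent of $\xi$. By Lemma 3.2 and (9), each call is revealing with probability at most $2N^{-1+3\varepsilon/4}$. By Lemma 3.3, the probability of $m_1$ hits is at most $(40K^2-1)/n+1/n$. Since $n\ge N^{\varepsilon/4}/2$,

$$\mathbb Q(E)\le2N^{-\varepsilon/4}+80K^2N^{-\varepsilon/4}\le3N^{-\varepsilon/8}\le e^{-H}.$$

**Step 4: Change of measure.** Compare the two laws of $\xi$ and the history stopped at $\tau$. Only the reward distributions differ. By (6), a hit contributes at most $4\Delta^2$ to the divergence, and a play of action $0$ contributes at most $6k^2\alpha^2$. Other rounds contribute nothing. The chain rule bounds the divergence by

$$4\Delta^2m_1+6k^2\alpha^2m_0\le H/8+H/8.$$

The event $E$ is determined by $\xi$ and the stopped history. By (7),

$$\mathbb P(E)\le\frac{H/4+\ln2}{H}\le\frac12.$$

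**Step 5: Regret.** Outside $E$, the true experiment agrees with $\mathbb P$ up to $\tau$, and one of two cases holds.

- Action $0$ has been played $m_0$ times. Each play costs at least $1/8$.
- We have $\tau=T$ and fewer than $3T/(2K)\le3T/4$ hits. Each other round costs at least $\Delta$.

Thus, with probability at least $1/2$,

$$\mathrm{Reg}(T)\ge\min\Big\{\frac{m_0}8,\frac{\Delta T}4\Big\}\ge\min\Big\{\frac H{6144\,k^2D\gamma^2},\frac{\sqrt{HKT}}{64}\Big\}.$$

This probability is an average over $\xi$, so the same statement holds for some fixed $\xi$. Substituting $H$ and decreasing $c$ completes the proof. ∎

### A.6 Proof of Lemma 4.1

*Estimation.* Fix $f$, and put $g=f-f^*$. Its excess squared loss in one round is $Z=g^2-2g(y-f^*)$. Hoeffding's lemma gives

$$\mathbb E[e^{-Z}\mid a,w]\le e^{-g^2/2}\le1-g^2/3.$$

Averaging over $(a,w)$ yields

$$\mathbb Ee^{-Z}\le\exp(-\mathbb Eg^2/3).\tag{10}$$

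Let $Z_{\rm w}(f)$ be the total excess loss in the warm-up. Then $\mathbb Ee^{-Z_{\rm w}(f)}\le\exp(-n_0\|f-f^*\|^2/3)$. Markov's inequality and a union bound over $f\ne f^*$ prove the last claim of the lemma.

Let $Z_j(f)$ be the total excess loss in epoch $j$, and let $\mathcal E_j(f)$ be the mean of $g^2$ when actions follow $\nu_j$. Conditioning on the history before the epoch and applying (10) gives

$$\mathbb E\sum_{f\in\mathcal G}\exp\big(2^j\mathcal E_j(f)/3-Z_j(f)-Z_{\rm w}(f)\big)\le\Gamma.$$

The fit satisfies $Z_j(\hat f_{j+1})+Z_{\rm w}(\hat f_{j+1})\le0$. Writing $\mathcal E_j=\mathcal E_j(\hat f_{j+1})$, Jensen's inequality gives $\mathbb E\mathcal E_j\le B/2^j$.

*Regret.* Consider policies $\pi$ with $\pi(w)\in\mathcal A(w)$. Let $\mathrm{reg}(\pi)$ be the expected one-round regret of $\pi$, and put $\widehat{\mathrm{reg}}_j(\pi)=\mathbb E_W\hat g_j(\pi(W),W)$. Let $\delta_j\ge0$ be the smallest number such that

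$$|\widehat{\mathrm{reg}}_j(\pi)-\mathrm{reg}(\pi)|\le\tfrac12\mathrm{reg}(\pi)+\delta_j\quad\text{for all }\pi.\tag{11}$$

Then $\delta_0\le1/2$.

For every $a\in\mathcal A(w)$ we have $1/\nu_j(a\mid w)\le|\mathcal A(w)|+\rho_j\hat g_j(a,w)$. Cauchy–Schwarz, the inequality $\sqrt{uv}\le u/(12\rho_j)+3\rho_jv$, and (11) give

$$\mathbb E_W|\hat f_{j+1}-f^*|(\pi(W),W)\le\sqrt{\big(\bar A+\rho_j\widehat{\mathrm{reg}}_j(\pi)\big)\mathcal E_j}\le\tfrac18\mathrm{reg}(\pi)+u_j,$$

where $u_j=\delta_j/12+\bar A/(12\rho_j)+3\rho_j\mathcal E_j$.

Apply this to an optimal policy and to a policy that is greedy for $\hat f_{j+1}$. It shows that the best estimated value and the best true value differ by at most $u_j$. Hence $|\widehat{\mathrm{reg}}_{j+1}(\pi)-\mathrm{reg}(\pi)|\le\mathrm{reg}(\pi)/8+2u_j$, and so $\delta_{j+1}\le2u_j$.

With $\eta_j=\sqrt{\bar AB/2^j}$, we obtain

$$\mathbb E\delta_{j+1}\le\tfrac16\mathbb E\delta_j+\tfrac{37}6\eta_j.$$

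Induction gives $\mathbb E\delta_j\le12\eta_j$.

The rule $\nu_j$ is a mixture of policies whose average estimated regret is at most $\bar A/\rho_j=\eta_j$. By (11), a round of epoch $j$ has expected regret at most $2\eta_j+2\mathbb E\delta_j\le26\eta_j$. Summing $26\cdot2^j\eta_j$ over $2^j\le T$ gives at most $90\sqrt{\bar ABT}$. The warm-up adds at most $n_0$. Only epochs with $j\ge1$ and $2^j\le T$ need a fit. ∎

### A.7 Proof of Theorem 4.1

*Upper bounds.* Take $\mathcal A(w)=\mathcal A$, $\bar A=K+1$ and $\mathcal G=\mathcal F$. With $n_0=0$ and $B=3\ln N$, Lemma 4.1 gives regret $O(\sqrt{KT\ln N})$.

Alternatively, take $n_0=\lceil3\ln(NT)/\gamma^2\rceil$, which is $O(\gamma^{-2}\ln N)$ because $T\le N$. Since $f^*$ respects the bounds, every $f\notin\mathcal F^*$ has $\|f-f^*\|\ge\gamma$. Hence $\Gamma\le M+1/T$.

- If $M\ge2$, the choice $B=3\ln(M+1)$ gives regret $n_0+O(\sqrt{KT\ln M})$.
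- If $M=1$, fit once after the warm-up and then play greedily. The regret is at most $n_0+1$.

The learner selects the better guarantee in advance. It uses the offline information only through $P(a\mid w)$.

If $q\ge N$, the learner reads the whole list and forms $\mathcal F^*$. It plays optimally if $M=1$. Otherwise it runs Algorithm 1 with $\mathcal G=\mathcal F^*$, $n_0=0$ and $B=3\ln M$, computing the fits itself.

*Lower bounds.* Theorem 3.1 supplies the term with the minimum. It remains to prove $\Omega(\sqrt{KT\ln M})$ for every $q$ when $M\ge K^C$.

Use (2) with $n=M$ and $\mathcal F=\mathcal F^*=\{f_{i,0}:i\in[M]\}$, where the tag is zero and the true index is uniform. The margin condition is vacuous. Fix the list and the priority order independently of $i$, so that calls carry no information about it.

Set $H=\frac12\ln M$, and choose $\Delta$ and $m_1$ as in Appendix A.5. Stop at $m_1$ hits, and let $E$ be the event that they occur. Since $M\ge K^{15}\ge(40K^2)^2$, Lemma 3.3 gives $\mathbb Q(E)\le40K^2/M\le e^{-H}$. Action $0$ now contributes no divergence, so the total is at most $H/8$. As $H\ge4\ln2$, (7) gives $\mathbb P(E)\le1/2$.

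The expected regret is therefore at least $\Delta T/8=\Omega(\sqrt{KT\ln M})$. The larger of the two lower bounds is at least half their sum. ∎

### A.8 Proof of Theorem 4.2

Fix $f\notin\mathcal F^*$. Its squared distance from the interval lies in $[0,1]$ and has mean at least $\gamma^2$. It is therefore at least $\gamma^2/2$ with probability at least $\gamma^2/2$. By a union bound, except with probability $Ne^{-n_1\gamma^2/2}\le1/T$, every excluded function has distance at least $\gamma/\sqrt2$ at some sampled pair $\zeta_j$.

On this event, (4) shows that

$$\mathrm{Pen}(f)=\sum_{j=1}^{n_1}\big(|f(\zeta_j)-l(\zeta_j)|+|f(\zeta_j)-h(\zeta_j)|\big)$$

is constant on $\mathcal F^*$ and exceeds that constant by more than $\gamma$ on $\mathcal F\setminus\mathcal F^*$.

An absolute-loss objective with total weight $\Lambda$ varies by at most $\Lambda$ over $\mathcal F$. After adding $(\Lambda+1)\mathrm{Pen}/\gamma$, its minimizers over $\mathcal F$ are exactly the minimizers of the original objective over $\mathcal F^*$. This proves the simulation claim and part 1.

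For part 2, note that every convex function on $\{0,1/R,\dots,1\}$ is, up to a constant, a nonnegative combination of the functions $|v-j/R|$. The interior coefficients are half the jumps in slope. The affine remainder is represented using $|v|$ or $|v-1|$. So one call simulates a least-squares fit over $\mathcal F^*$.

Next, $a\in\mathcal A^*(w)$ exactly when, for some grid value $v$,

$$\min_{f\in\mathcal F^*}\Big\{\operatorname{dist}(f(a,w),[v,1])+\sum_{a'\in\mathcal A}\operatorname{dist}(f(a',w),[0,v])\Big\}=0.$$

By (4), each such test takes one call. Thus $(K+1)(R+1)$ calls per round compute $\mathcal A^*(w_t)$.

Run Algorithm 1 with $\mathcal G=\mathcal F^*$, $\mathcal A(w)=\mathcal A^*(w)$, $n_0=0$ and $B=3\ln M$. Lemma 4.1 gives the stated bound, since $90\sqrt3<160$. On the failure event the learner may act arbitrarily, which adds at most one to the expected regret. ∎

### A.9 Proof of Theorem 5.1

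Unique 3-SAT is 3-SAT under the promise of at most one satisfying assignment. Calabro et al. (2008) prove that if it has randomized $O(2^{\sigma d})$-time algorithms for every $\sigma>0$, then so does 3-SAT. By Assumption 5.1, we may therefore fix $\sigma>0$ for which Unique 3-SAT has no such algorithm.

Let $H_2$ denote binary entropy. Choose a rational $\eta\in(0,1/8]$ and then $c\in(0,\eta/4)$ such that

$$18\eta^2+H_2(2c/\eta)+c<\sigma.\tag{12}$$

Suppose that a learner as described in the theorem exists.

**The instance.** Take a formula on $d$ variables with three literals per clause, allowing repeated literals and removing repeated clauses. Encode true as $+1$ and false as $-1$. Form a list of affine functions $G_j(\theta)$ as follows.

- For each variable, include $1+\theta_i$ and $1-\theta_i$.
- For each clause, include one plus the sum of its three literals $\pm\theta_i$.

Choose a power of $1/2$ with $\frac\eta2\sqrt{d/T}<\Delta\le\eta\sqrt{d/T}$. Contexts are uniform pairs $w=(i,j)$, of which there are $O(d^4)$. Define

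$$f_\theta(0,w)=\tfrac14+\tfrac\Delta4G_j(\theta),\qquad f_\theta(1,w)=\tfrac12+\Delta\theta_i,\qquad f_\theta(2,w)=\tfrac12-\Delta\theta_i.$$

Use the offline information of Section 2.3 with $K=2$.

On the sphere, $|\theta_i|\le\sqrt d$ and $|G_j|\le4\sqrt d$. Also $\Delta\sqrt d\le1/8$, since $T\ge d^2$. The three rewards are therefore within $1/8$ of $1/4$, $1/2$ and $1/2$, respectively. So $f_\theta$ respects the bounds exactly when all $G_j(\theta)\ge0$.

Together with $\|\theta\|_2^2=d$, the variable constraints force $\theta\in\{\pm1\}^d$. The clause constraints then say that $\theta$ satisfies the formula. If the formula has a unique solution $\theta^*$, then $\mathcal F^*=\{f_{\theta^*}\}$, and Lemma 2.1 supplies a compatible model.

**One trial.** Choose $t$ uniformly from $[T]$ and run the learner for $t-1$ rounds. For each $i\in[d]$, continue a separate copy with context $(i,j)$, where $j$ is uniform. Set $\hat\theta_i=1$ if that copy plays action $1$, and $\hat\theta_i=-1$ otherwise.

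Suppose first that the rewards have means $f_{\theta^*}$. Since $0\le G_j(\theta^*)\le4$, action $0$ has gap at least $1/4\ge2\Delta$. Hence a wrong coordinate of $\hat\theta$ implies an action with gap at least $2\Delta$. The expected fraction of wrong coordinates is at most

$$\frac{\mathbb E\,\mathrm{Reg}(T)}{2\Delta T}\le\frac c\eta.$$

Let $E$ be the event that $\hat\theta$ is within Hamming distance $2cd/\eta$ of $\theta^*$. By Markov's inequality, $E$ has probability at least $1/2$.

Now run the trial with Bernoulli rewards of means $1/4,1/2,1/2$. This requires no knowledge of $\theta^*$. Each mean changes by at most $\Delta$, so by (6) the divergence between the two trials is at most $6T\Delta^2\le6\eta^2d$. By (7), $E$ now has probability at least $\frac14e^{-12\eta^2d}$.

**The reduction.** Run $\lceil8e^{12\eta^2d}\rceil$ independent trials with these artificial rewards. Abort any trial in which the learner exceeds its time limit. For each output, test all assignments within Hamming distance $2cd/\eta$, and accept if one satisfies the formula.

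An unsatisfiable formula is never accepted. A uniquely satisfiable formula is accepted with probability at least $1-e^{-2}>2/3$. The running time is at most

$$2^{(18\eta^2+H_2(2c/\eta)+c)d}\,\mathrm{poly}(d),$$

which is $O(2^{\sigma d})$ by (12). This contradicts the choice of $\sigma$. ∎
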